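# AN ARCSINE LAW FOR CENSORED DECONVOLUTION WITH GAMMA-TYPE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative lifetime is measured with an additive error of known law and then right-censored. The study stops at time $\tau$, with a positive fraction of subjects still under observation. Comte, Samson and Stirnemann obtained the usual deconvolution risk bound under the condition that the noisy variable never exceeds $\tau$. We show that without this condition their bound can fail for every estimator, even before $\tau$. We consider $s$-Hölder densities and Gamma-type errors of degree $\beta$ with non-integer shape, including symmetrized Gamma errors. The minimax quadratic risk at a fixed $x\in(0,\tau)$ has exact order
$$n^{-2s/(2s+2\beta+1)}+n^{-\theta(x)}(\log n)^{\gamma(x)},\qquad \theta(x)=\tfrac2\pi\arccos\sqrt{x/\tau},$$
with an explicit $\gamma(x)$. The minimax integrated risk on $[0,\tau]$ has order $(\log n)^{-4s-2}$. For integer shapes, which include the Laplace error, the usual rate holds on $(0,\tau)$.

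**Keywords.** Censored data; Measurement error; Deconvolution; Finite follow-up; Minimax lower bound; Harmonic measure.

## 1. Introduction

Clinical studies stop at a finite time $\tau$, usually before all subjects have had the event of interest. When event times are measured exactly, this restricts estimation to $[0,\tau]$ but does not change the rates there. We ask whether the same is true when the times are measured with error.

Let $X\ge0$ be a lifetime with density $f$, $\varepsilon$ an error of known law and $C$ a censoring time, all independent. Put $Z=X+\varepsilon$. The data are $n$ independent copies of
$$W=Z\wedge C,\qquad \Delta=\mathbf 1_{Z\le C}.\tag{1}$$
This is the second model of Comte, Samson and Stirnemann [CSS]. They combine Kaplan–Meier weights with Fourier inversion. Their risk bound is that of uncensored deconvolution, up to a constant (Proposition 2 there), or up to a logarithm for a data-driven cutoff (Theorem 2 there).

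Their assumption (A2) requires $Z\in[0,\tau]$, $\mathbb P(C\ge\tau)>0$ and $\mathbb P(Z\ge\tau)>0$. The support condition excludes unbounded errors, and it is incompatible with the last condition because $Z$ has a density. It reflects the usual convention of disregarding what happens after $\tau$. We keep the two positivity conditions, remove the support condition, and determine what can be achieved.

Take the error with characteristic function $(\sigma^2/(\sigma^2+u^2))^{\alpha}$, whose degree of ill-posedness is $\beta=2\alpha$. The simulations in [CSS] use $\alpha=1$. If $\alpha$ is an integer, the classical rate holds on $(0,\tau)$. For every other $\alpha$, an $s$-Hölder density can be estimated at the classical rate at $x\in(0,\tau)$ if and only if
$$x\le x^*:=\tau\cos^2\Big(\frac{\pi s}{2s+2\beta+1}\Big).\tag{2}$$
Beyond $x^*$, the exponent of the rate is the survival function of the arcsine law on $[0,\tau]$, and the integrated risk on $[0,\tau]$ is only logarithmic.

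Neither source of incomplete information has this effect alone. For censoring, see Lo et al. [1989] and Brunel and Comte [2005]. For deconvolution, the rate $n^{-2s/(2s+2\beta+1)}$ is due to Fan [1991], and Belomestny and Goldenshluger [2021] treat more general errors. Later work on incomplete and noisy survival data includes Chesneau et al. [2017], Comte et al. [2017, 2018] and Xiong et al. [2026]. There the noise is added after the minimum is taken, so the convolution is seen on the whole line. We know of no earlier result giving the rates below for Model (1).

Our tools come from analytic continuation, where location-dependent exponents given by harmonic measure are classical; see Trefethen [2020]. The closest deterministic results we know are those of Defrise et al. [2006] on the truncated Hilbert transform and of García-Ferrero and Rüland [2020] on unique continuation for nonlocal operators. Polyanskiy et al. [2017] obtain statistical rates from related complex-analytic arguments. Our auxiliary function is a quenching function in the sense of Carleman, Goluzin and Krylov [Aizenberg, 1993]. We construct one that accounts for the smoothness of $f$ and for the tails of both $f$ and the error. It yields both the estimator and the least favourable pair, so the bounds match up to constants.

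Section 2 treats the pointwise risk and Section 3 the integrated risk. Section 4 contains the proofs.

**Notations.** We write $f_U$ for the density of $U$, $S_U(t)=\mathbb P(U\ge t)$, $\star$ for convolution, and $\langle z\rangle=(1+|z|^2)^{1/2}$. With $\ell=\lceil s\rceil-1$, the norm $\|g\|_{C^s}$ is the sum of the sup norms of $g,\dots,g^{(\ell)}$ and the $(s-\ell)$-Hölder seminorm of $g^{(\ell)}$. The multiplier with symbol $m$ maps $e^{iut}$ to $m(u)e^{iut}$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $f$, the law of $C$, or the tuning parameters $h$ and $\Lambda$.

## 2. Pointwise risk

### 2.1. Setting

Fix $\tau>0$, $s>0$, $\mu\ge0$ and $L>1$.

**Assumption (B1).** The error is $\varepsilon=\xi-G$ with $\xi$ and $G$ independent. The variable $G$ is Gamma with shape $\alpha>0$ and rate $\sigma>0$. The variable $\xi$ is nonnegative, and for some $\beta\ge\alpha$, $|\mathbb Ee^{-z\xi}|\asymp\langle z\rangle^{\alpha-\beta}$ on $\{\operatorname{Re}z\ge0\}$.

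The characteristic function of $\varepsilon$ then has modulus of order $\langle u\rangle^{-\beta}$. One may take $\xi=0$, or any finite sum of independent Gamma variables. Taking $\xi$ distributed as $G$ gives the example in the introduction.

**Assumption (B2).** We have $0\le C\le\tau$ and $S_C(\tau)\ge1/L$, and $C$ has no atom in $[0,\tau)$.

Let $\mathcal F$ be the set of densities $f$ on $[0,\infty)$ such that
$$\|e^{\mu t}f\|_{C^s[0,\infty)}\le L,\qquad S_Z(\tau)\ge1/L .$$
Define
$$\mathcal R_n(x)=\inf_{\hat f}\sup\mathbb E\big(\hat f(x)-f(x)\big)^2,$$
where the supremum is over $f\in\mathcal F$ and the laws of $C$ satisfying (B2).

### 2.2. The minimax rate

For $0<x<\tau$, put $\rho(x)=\sqrt{x(\tau-x)}$ and
$$\theta(x)=\frac2\pi\arccos\sqrt{\frac x\tau},\qquad \gamma(x)=2\beta\theta(x)-2s\big(1-\theta(x)\big)-\frac{\sigma+2\mu}{\pi}\rho(x).$$

**Theorem 1.** *Assume (B1), let $L$ be large enough, and fix $x\in(0,\tau)$. If $\alpha$ is not an integer, then as $n\to\infty$,*
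$$\mathcal R_n(x)\asymp n^{-2s/(2s+2\beta+1)}+n^{-\theta(x)}(\log n)^{\gamma(x)} .$$
*If $\alpha$ is an integer, then $\mathcal R_n(x)\asymp n^{-2s/(2s+2\beta+1)}$. The lower bounds hold for each fixed, known law of $C$ with $C\le\tau$.*

The two exponents coincide at $x^*$, and $\gamma(x^*)<0$. This gives (2). For example, take $s=2$ and $x=0.9\tau$. The exponent is $4/9$ for the Laplace error, but about $0.205$ for symmetrized Gamma errors with shape close to, and different from, one. Neither extra smoothness nor a lighter exponential tail of $f$ improves $\theta(x)$. The scale of the error enters the rate only through $\gamma(x)$, so for small errors the second term may dominate only at very large $n$.

Informally, the arcsine law arises as follows. For non-integer $\alpha$, the inversion formula for $f(x)$ involves the unobserved values of $f_Z$ beyond $\tau$. Their contribution is analytic in $x$ off $[\tau,\infty)$. It can be estimated on $(-\infty,0)$, because $f$ vanishes there. The exponent $\theta(x)$ is the harmonic measure of $(-\infty,0]$, seen from $x$, in the plane slit along both half-lines.

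### 2.3. An auxiliary function

By a change of time unit, we take $\sigma=1$ from now on. For $c>0$, let
$$I_\pm^cv(t)=\frac1{\Gamma(c)}\int_0^\infty y^{c-1}v(t\mp y)\,dy .$$
For $c\le0$, set $I_\pm^cv=(\pm1)^kI_\pm^{c+k}v^{(k)}$, with any integer $k>-c$. For any $f$, writing $\varphi=e^{-t}f$ and $\psi=I_-^\alpha\varphi$, we have
$$f\star f_{-G}=e^t\psi,\qquad f\star f_\varepsilon(t)=e^t\,\mathbb E\big[e^{-\xi}\psi(t-\xi)\big].\tag{3}$$
For $f\in\mathcal F$, it follows that $\psi\lesssim\langle t\rangle^\alpha(1\wedge e^{-t})$ and $f_Z\lesssim e^t\langle t\rangle^\alpha$.

Fix an even integer $q\ge\alpha+1$, and let $\|v\|_r=\|\langle t\rangle^qv\|_{H^r(\mathbb R)}$, where $H^r$ is the Sobolev space. If a symbol and all its derivatives are $O(\langle u\rangle^a)$, Leibniz's rule shows that its multiplier is bounded from $\|\cdot\|_{r+a}$ to $\|\cdot\|_r$.

Fix also an integer $M$, large in terms of $s,\alpha,\beta,q$. Call $H$ *admissible* if it is holomorphic in the upper half-plane and $H,\dots,H^{(M)}$ extend continuously to $\mathbb R$ and decrease faster than any power of $|z|$. Rotating the ray of integration through the upper half-plane gives
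$$I_-^cH=e^{i\pi c}I_+^cH\qquad(H\text{ admissible},\ c>-M).\tag{4}$$

**Lemma 1.** *Let $\lambda_1,\lambda_2>0$. For all large $\Lambda$ there is an admissible $Q$ with the following properties, where $Q_+=Q\mathbf 1_{(\tau,\infty)}$.*

*(a) $Q>0$ on $(0,\tau)$, and $Q,\dots,Q^{(M)}$ vanish at $0$ and $\tau$. On compact subsets of $(0,\tau)$, we have $-Q'\asymp\Lambda Q$, $|Q^{(j)}|\lesssim\Lambda^jQ$ for each $j$, and*
$$Q(t)\asymp e^{-\pi\Lambda(1-\theta(t))/2}\,\Lambda^{(\lambda_2-\lambda_1)\rho(t)/\pi}.$$

*(b) For $j\le M$,*
$$|Q^{(j)}(t)|\lesssim\Lambda^j\langle t\rangle^{-M}\times\begin{cases}\max(e^{\lambda_1t},e^{-2\Lambda}),&t\le0,\\ e^{-\pi\Lambda(1-\theta(t))/4},&0<t<\tau,\\ e^{-\pi\Lambda/2+\lambda_2t},&t\ge\tau.\end{cases}$$

*(c) The function $v=e^{\pi\Lambda/2-\lambda_2t}Q_+$ satisfies $\|v\|_r\lesssim\Lambda^r$ for $|r|\le M/2$, and $|\int vg|\lesssim\Lambda^{-s}\|g\|_{C^s[\tau,\infty)}$ for all $g$.*

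*(d) There is a closed set $\Omega\subset\mathbb C$, independent of $\Lambda$, with $\Omega\cap\mathbb R=[\tau,\infty)$ and the following property. If $\Theta$ is holomorphic near $\Omega$ and $\Theta,\dots,\Theta^{(M)}$ are bounded by $1$ on $\Omega$, then for $-M/2\le c\le\alpha$ and $t\in\mathbb R$,*
$$\big|(I_+^c-e^{i\pi c}I_-^c)(\Theta Q_+)(t)\big|\lesssim e^{-\pi\Lambda/2}\Lambda^{-M}\langle t\rangle^{\alpha+1}.$$

### 2.4. Construction of the estimator

Let $w\in H^{\beta-\alpha}$ be real, with compact support in $(-\infty,\tau]$. Define $A_w$ by requiring that $e^{t/2}A_w$ be the image of $e^{-t/2}w$ under the multiplier with symbol $1/\mathbb Ee^{-(1/2-iu)\xi}$. Then $\mathbb EA_w(t+\xi)=e^{-t}w(t)$.

The function $1/\mathbb Ee^{-z\xi}$ is holomorphic and $O(\langle z\rangle^{\beta-\alpha})$ on $\{\operatorname{Re}z>0\}$. By the Paley–Wiener theorem, $A_w$ vanishes on $(\tau,\infty)$. Cauchy's estimates bound the derivatives of the symbol, so (3) gives
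$$\mathbb EA_w(Z)=\int w\psi,\qquad \mathbb EA_w^2(Z)\lesssim\|e^{-t/2}w\|_{\beta-\alpha}^2.\tag{5}$$
Let $\hat S_C$ be the Kaplan–Meier estimator computed from the first $n_0=\lfloor n/2\rfloor$ observations, and set
$$\tilde f(x)=\frac1{n-n_0}\sum_{j>n_0}\frac{\Delta_jA_w(W_j)}{\max(\hat S_C(W_j),1/L)}.\tag{6}$$

It remains to choose $w$. Let $K\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $k_h(t)=e^th^{-1}K((t-x)/h)$. Take $Q$ from Lemma 1 with $(\lambda_1,\lambda_2)=(1/2,1+\mu)$, and define
$$\Theta(z)=\frac1\pi\int\frac{k_h(t)}{Q(t)(t-z)}\,dt,\qquad H=\Theta Q,\qquad H_+=H\mathbf 1_{(\tau,\infty)}.$$
Boundary values are taken from above, so $H$ is admissible and $\operatorname{Im}H=k_h$ on $(0,\tau)$. Let $\eta$ be a smooth cutoff with uniformly bounded derivatives, equal to $1$ on $[1-\pi\Lambda,\tau]$ and supported in $[-\pi\Lambda,\tau+1]$. We choose
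$$w=\eta w_0,\qquad w_0=\operatorname{Im}\big(e^{i\pi\alpha}I_-^{-\alpha}(H-H_+)\big).\tag{7}$$
The operator $I_-^{-\alpha}$ uses only values to the right of $t$, so $w_0=0$ on $[\tau,\infty)$.

**Proposition 1.** *Under (B1) and (B2), for $f\in\mathcal F$, large $\Lambda$ and $0<h\le1/\Lambda$, the estimator (6)–(7) satisfies*
$$\mathbb E\big(\tilde f(x)-f(x)\big)^2\lesssim h^{2s}+\frac1{nh^{2\beta+1}}+\frac1{Q(x)^2}\Big(\Lambda^{-2s}e^{-\pi\Lambda}+\frac{\Lambda^{2\beta}}n\Big).$$

### 2.5. Construction of the least favourable pair

We measure the effect on the data of a perturbation $g$ of the density by
$$\mathcal N(g)^2=\int_{-\infty}^\tau\langle t\rangle e^{-t}\,(g\star f_\varepsilon)^2(t)\,dt .$$
The two half-lines now exchange roles. Take $Q$ from Lemma 1 with $(\lambda_1,\lambda_2)=(1+\mu,1/2)$, and let $U(z)=\overline{Q(\tau-\bar z)}$, which is admissible. Let $\chi$ be a smooth cutoff with uniformly bounded derivatives, equal to $1$ up to $2\Lambda/(1+\mu)$ and to $0$ from one unit later. Define
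$$\varphi=\mathbf 1_{(0,\infty)}\,\chi\operatorname{Im}(e^{-i\pi\alpha}U),\qquad g=\Lambda^{-1}(e^t\varphi)'.\tag{8}$$

**Proposition 2.** *Assume (B1) with $\alpha$ not an integer. For large $\Lambda$, the function $g$ has compact support in $[0,\infty)$ and integral zero. Moreover,*
$$|(e^{\mu t}g)^{(j)}|\lesssim\Lambda^j\langle t\rangle^{-3}\quad(j\le\lceil s\rceil),\qquad |g(x)|\asymp Q(\tau-x),\qquad \mathcal N(g)\lesssim\Lambda^{-\beta}e^{-\pi\Lambda/2}.$$

## 3. Integrated risk

The loss in [CSS] is the integrated squared error. We restrict it to the follow-up period, which can only make the problem easier.

**Theorem 2.** *Assume (B1) and let $L$ be large enough. If $\alpha$ is not an integer, then*
$$\inf_{\hat f}\sup\mathbb E\int_0^\tau(\hat f-f)^2\asymp(\log n)^{-4s-2},$$
*with the same supremum as in Section 2.1. The lower bound holds for each fixed, known law of $C$ with $C\le\tau$. If $\alpha$ is an integer, this risk is $O(n^{-2s/(2s+2\beta+1)})$.*

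Under (B1), the bounds in Proposition 2 and Theorem 2 of [CSS], optimized over the cutoff, decrease like a power of $n$ uniformly on $\mathcal F$. For non-integer $\alpha$, therefore, no change of estimator or penalty can remove the support condition from those results.

## 4. Proofs

We use the following inequality of Bitouzé et al. [1999]. For an absolute constant $c_0$ and all $\lambda>0$, the Kaplan–Meier estimator based on $n$ observations satisfies
$$\mathbb P\big(\sqrt n\,\|S_Z(\hat S_C-S_C)\|_\infty>\lambda\big)\le2.5\,e^{-2\lambda^2+c_0\lambda}.$$
The same holds with $Z$ and $C$ exchanged. Negative values of $Z$ are handled by an increasing change of variable. Under our assumptions, this gives
$$\mathbb E\sup_{t<\tau}|\hat S_C-S_C|^2+\mathbb E\sup_{t<\tau}|\hat S_Z-S_Z|^2\lesssim1/n.\tag{9}$$

We also use the two-constants theorem [Ransford, 1995, Section 4.3]. If $F$ is holomorphic and $|F|\le b$ in a bounded domain, and $|F|\le a\le b$ on a boundary set of harmonic measure $\omega(z)$, then $|F(z)|\le a^{\omega(z)}b^{1-\omega(z)}$.

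### 4.1. Proof of Lemma 1

Write $z=\tau\sin^2\zeta$ and $y=\operatorname{Im}\zeta$. This maps the half-strip $\{0<\operatorname{Re}\zeta<\pi/2,\ y>0\}$ conformally onto the upper half-plane, with the following boundary correspondence:

- the left side goes to $(-\infty,0]$;
- the base goes to $[0,\tau]$, where $\zeta=\pi(1-\theta(z))/2$;
- the right side goes to $[\tau,\infty)$, where $z=\tau\cosh^2y$.

The next half-strip to the right goes to the lower half-plane. We have $\langle z\rangle\asymp e^{2|y|}$, and $\operatorname{Re}z\ge\tau/2$ when $|\operatorname{Re}\zeta-\pi/2|\le\pi/4$. Replacing $\zeta$ by $\pi/2-\zeta$ replaces $z$ by $\tau-z$.

*Step 1: a building block.* For $T\ge2\tau$ and $\iota\in\{3,-1\}$, let
$$m(z)=z\,\frac{1+\iota z/T}{(1+z/T)^2}.$$
On $\{\operatorname{Re}z\ge0\}$ we have $|m(z)|\lesssim|z|\wedge T\le\sqrt{T|z|}$. If $\iota=3$, then $m(t)\ge t\wedge T$ for $t\ge0$. If $\iota=-1$, then $m(t)\le t$ for $t\ge0$, and $m(t)\le0$ for $t\ge T$.

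Let $u$ be the bounded harmonic function on the full strip $\{0<\operatorname{Re}\zeta<\pi/2\}$ equal to $0$ on the left edge and to $m(z)$ on the right edge. The maximum principle gives $|u|\lesssim\sqrt T\operatorname{Re}\sin\zeta$. Reflect $u$ oddly across the left edge, and $u-\operatorname{Re}m(z)$ oddly across the right edge. This extends $u$ harmonically to $\{-\pi/4<\operatorname{Re}\zeta<3\pi/4\}$, with $|u|\lesssim\sqrt Te^{|y|}$.

As $u$ is even in $y$, it is the real part of a holomorphic function $B_{T,\iota}$ that is real on the real axis. Interior estimates give, for $j\ge1$,
$$|B_{T,\iota}^{(j)}(\zeta)|\lesssim\sqrt Te^{|y|},\qquad-\pi/8\le\operatorname{Re}\zeta\le5\pi/8 .$$
On the base, Poisson's formula for the doubly slit plane gives, uniformly in $z=t\in(0,\tau)$,
$$B_{T,\iota}=\frac{\rho(t)}\pi\int_\tau^\infty\frac{m(v)\,dv}{(v-t)\sqrt{v(v-\tau)}}=\frac{\rho(t)}\pi\log T+O(1).$$
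Indeed, $[\tau,2\tau]$ and $[T,\infty)$ contribute $O(1)$, and on $[2\tau,T]$ the integrand is $1/v+O(v^{-2}+T^{-1})$.

*Step 2: definition of $Q$, and (a), (b).* Let $d\in(0,1)$ be a small constant, chosen in Step 4, and put
$$p(\zeta)=\lambda_2B_{d\Lambda,-1}(\zeta)-\lambda_1B_{2\Lambda/\lambda_1,3}(\pi/2-\zeta).$$
For $j\ge1$ we have $|p^{(j)}|\lesssim\sqrt\Lambda e^{|y|}$, with constants independent of $d$. At real $z=t$,
$$\begin{aligned}&\operatorname{Re}p\le-\min(\lambda_1|t|,2\Lambda)&&(t\le0),\\&p=(\lambda_2-\lambda_1)\pi^{-1}\rho(t)\log\Lambda+O(1)&&(0<t<\tau),\\&\operatorname{Re}p\le\lambda_2t\,\mathbf 1_{t<d\Lambda}&&(t\ge\tau).\end{aligned}\tag{10}$$
With $N=4M$, define
$$Q(z)=\sin^N(2\zeta)\exp\big(\zeta^2-\Lambda\zeta+p(\zeta)\big).$$
Since $d/dz=(\tau\sin2\zeta)^{-1}d/d\zeta$, we have, for $j\le M$, $0\le\operatorname{Re}\zeta\le5\pi/8$ and $y\ge0$,
$$|Q^{(j)}(z)|\lesssim\Lambda^j\big(1\wedge|\sin2\zeta|\big)^{N-2j}e^{-y^2/2}\,\big|e^{-\Lambda\zeta+p(\zeta)}\big|.\tag{11}$$
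The factor $e^{-y^2/2}$ decreases faster than any power of $\langle z\rangle$. For fixed $\Lambda$, $\operatorname{Re}p$ is bounded in the half-strip. Hence $Q$ is admissible. Properties (a) and (b) follow from the definition, (10) and (11), using $p'=O(\sqrt\Lambda)$ and $\rho(t)\le\tau\zeta$ on the base.

*Step 3: proof of (c).* For $r\ge0$, the bound on $\|v\|_r$ follows from (b) and interpolation. For the other bounds, write $t=\tau\cosh^2y$. Both $v$ and $\langle t\rangle^qv$ have the form $e^{-i\Lambda y}b(y)$, where
$$|b^{(j)}(y)|\lesssim\Lambda^{j/2}\,y\,e^{-y^2/2}\qquad(j\le M).$$
Let $g$ have norm one in $C^r$ or in $H^r$, with $0<r\le M/2$. Mollification at scale $1/\Lambda$ gives $g=g_1+g_2$ with $\|g_2\|\lesssim\Lambda^{-r}$ and $\|g_1^{(l)}\|\lesssim1+\Lambda^{l-r}$. These are sup norms or $\mathbb L^2$ norms, respectively.

The contribution of $g_2$ to $\int e^{-i\Lambda y}bg\,dt$ is $O(\Lambda^{-r})$. For $g_1$, change variable to $y$ and integrate by parts $M$ times. There are no boundary terms, and the result is at most a constant times
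$$\Lambda^{-M}\sum_{j+l\le M}\Lambda^{j/2}\int_\tau^\infty\langle t\rangle^{-2}|g_1^{(l)}|\,dt\lesssim\Lambda^{-M/2}+\Lambda^{-r}.$$
This proves the Hölder bound and, by duality, the bound for negative Sobolev indices.

*Step 4: proof of (d).* Write $\zeta=\pi/2+a+iy$, and let $\Omega$ be the image of $\{0\le a\le y\wedge\pi/8\}$. It lies in the closed lower half-plane, and the formula for $Q$ continues $Q_+$ to it. Define $y_0>0$ by $\tau\cosh^2y_0=d\Lambda$. For $y\le y_0$ we have $|p'|\lesssim\sqrt d\,\Lambda$. Choose $d$ so that $|p'|\le\Lambda/2$ there and $\lambda_2d\le\pi/32$. Then
$$\big|e^{-\Lambda\zeta+p(\zeta)}\big|\le\exp\big(-\pi\Lambda/2-\Lambda a/2+\operatorname{Re}p(\pi/2+iy)\big)\qquad(y\le y_0).$$

Let $\mathcal C$ be the image of the polygonal path through
$$(a,y)=(0,0),\quad(\pi/8,\pi/8),\quad(\pi/8,y_0),\quad(0,y_0),\quad(0,\infty).$$
We bound $e^{\pi\Lambda/2}|Q^{(j)}|$ on each piece by (10) and (11).

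- On the first piece, it is $\lesssim\Lambda^ja^{N-2j}e^{-\Lambda a/2}\lesssim\Lambda^{3j-N}$.
- On the second, it is $\lesssim\Lambda^je^{-\pi\Lambda/32}e^{-y^2/2}$.
- On the last two, it is $\lesssim\Lambda^je^{-y^2/2}$, and there $\langle z\rangle\gtrsim\Lambda$.

Hence $|Q^{(j)}(z)|\lesssim e^{-\pi\Lambda/2}\Lambda^{-M}\langle z\rangle^{-M}$ on $\mathcal C$ for $j\le M$.

Let $k\ge0$ be the least integer with $c+k\ge1$. With $\arg(t-z)\in[0,\pi]$,
$$(I_+^c-e^{i\pi c}I_-^c)(\Theta Q_+)(t)=\frac1{\Gamma(c+k)}\int_\tau^\infty(\Theta Q)^{(k)}(z)\,(t-z)^{c+k-1}dz .$$
By Cauchy's theorem we may integrate along $\mathcal C$ instead. Since $|t-z|^{c+k-1}\lesssim\langle t\rangle^{\alpha+1}\langle z\rangle^{\alpha+1}$, (d) follows. □

### 4.2. Proof of Proposition 1

Condition on the first $n_0$ observations. The variance of (6) is then $\lesssim\mathbb EA_w^2(Z)/n$. Its mean differs from $\mathbb EA_w(Z)$ by at most $L\sup_{t<\tau}|\hat S_C-S_C|\,\mathbb E|A_w(Z)|$. So (5) and (9) give, for any choice of $w$,
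$$\mathbb E\big(\tilde f(x)-f(x)\big)^2\lesssim\Big(\int w\psi-f(x)\Big)^2+\frac1n\|e^{-t/2}w\|_{\beta-\alpha}^2.\tag{12}$$

Put $B=e^{-\pi\Lambda/2}/Q(x)$. Below, $D$ denotes exponents that do not depend on $M$, and we use only derivatives whose order is bounded in terms of $\alpha$ and $\beta$.

Since $h\le1/\Lambda$, Lemma 1(a) shows that the $j$-th derivative of $k_h/Q$ is $O(h^{-1-j}/Q(x))$, for every $j$. This function is supported in $[x-h,x+h]$, so rescaling gives
$$|\Theta^{(j)}(z)|\lesssim Q(x)^{-1}(h+|z-x|)^{-1-j}.\tag{13}$$
As $x\notin\Omega$, Lemma 1(d) applies to a constant multiple of $Q(x)\Theta$. Use (4) for $H$, and (d) with $c=-\alpha-j$ for $H_+$. We obtain
$$w_0=I_+^{-\alpha}V+R,\qquad V=\operatorname{Im}(H-e^{2i\pi\alpha}H_+),\qquad|R^{(j)}|\lesssim B\Lambda^{-M}\langle t\rangle^{\alpha+1}.\tag{14}$$
Also, by (b),
$$|V^{(j)}(t)|\lesssim B\Lambda^j\langle t\rangle^{-M}\qquad(t\le1-\pi\Lambda).\tag{15}$$

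*Bias.* Let $\eta_0$ equal $\eta$ on $(-\infty,\tau]$ and $1$ afterwards, so that $w=\eta_0w_0$. By Fubini's theorem, $\int\psi I_+^{-\alpha}V=\int e^{-t}fV$. Therefore
$$\int w\psi=\int e^{-t}fV-\int(1-\eta_0)\psi I_+^{-\alpha}V+\int\eta_0\psi R .$$
By (14), (15) and the bound on $\psi$, the last two terms are $O(B\Lambda^{D-M})=O(B\Lambda^{-s})$. Since $f=0$ on $(-\infty,0)$, the first term equals
$$\int f(t)\,h^{-1}K\Big(\frac{t-x}h\Big)dt+\operatorname{Im}\Big((1-e^{2i\pi\alpha})\int_\tau^\infty e^{-(1+\mu)t}Q\cdot e^{\mu t}f\,\Theta\Big).$$
By Taylor's formula and Lemma 1(c), this is $f(x)+O(h^s+B\Lambda^{-s})$.

*Variance.* Write
$$w=\eta I_+^{-\alpha}(\eta V)+\eta I_+^{-\alpha}\big((1-\eta)V\big)+\eta R .$$
By (14), (15) and (b), the last two terms and their derivatives are $O(B\Lambda^{D-M})$ on $[-\pi\Lambda,\tau]$ and $O(B\Lambda^D)$ on $[\tau,\tau+1]$. On the first interval $e^{-t/2}\le e^{\pi\Lambda/2}$, and on the second $e^{-t/2}\le1$. So these terms contribute $O(1/Q(x))$ to $\|e^{-t/2}w\|_{\beta-\alpha}$.

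The operator $e^{-t/2}I_+^{-\alpha}e^{t/2}$ has symbol $(1/2+iu)^\alpha$. Thus the first term contributes at most a constant times $\|e^{-t/2}\eta V\|_\beta$. Split $e^{-t/2}\eta V=V_1+V_2$ by a smooth cutoff at scale $1/\Lambda$, with $V_1$ supported in $\{|t-x|\le2/\Lambda\}$ and $V_2=0$ on $\{|t-x|\le1/\Lambda\}$. By (a), (b) and (13),
$$|V_1^{(j)}|\lesssim(h+|t-x|)^{-1-j},\qquad|V_2^{(j)}|\lesssim\Lambda^j\langle t\rangle^{-M}/Q(x).$$
In the second bound, (13) produces an extra factor of at most $\Lambda$ on $[x/2,\tau]$, which is absorbed by the exponential factor in (b). Interpolation between integer orders now gives $\|V_1\|_\beta\lesssim h^{-\beta-1/2}$ and $\|V_2\|_\beta\lesssim\Lambda^\beta/Q(x)$. Inserting these bounds in (12) completes the proof. □

### 4.3. Proof of Proposition 2

The function $e^t\varphi$ is $C^M$ with compact support, so $\int g=0$. On its support, Lemma 1(b) gives $|U^{(j)}|\lesssim\Lambda^j\langle t\rangle^{-M}e^{-(1+\mu)t}$, which yields the derivative bounds. On $(0,\tau)$ we have $\varphi(t)=-\sin(\pi\alpha)Q(\tau-t)$. Since $\sin(\pi\alpha)\neq0$, Lemma 1(a) gives $|g(x)|\asymp Q(\tau-x)$.

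To bound $\mathcal N(g)$, put $U_-=U\mathbf 1_{(-\infty,0)}$ and $\varphi_\infty=(1-\chi)\operatorname{Im}(e^{-i\pi\alpha}U)$. By (4),
$$I_-^\alpha\varphi=I_+^\alpha\operatorname{Im}U-I_-^\alpha\operatorname{Im}(e^{-i\pi\alpha}U_-)-I_-^\alpha\varphi_\infty .$$
The last term and its derivative are $O(\Lambda e^{-2\Lambda}\langle t\rangle^\alpha)$ by (b). Since $U$ is real on $(0,\tau)$, the first term equals $\operatorname{Im}I_+^\alpha U_-$ for $t<\tau$.

Apply Lemma 1(d) with $\Theta=1$ and $c\in\{\alpha,\alpha-1\}$, then reflect and conjugate. This allows us to replace $I_+^\alpha U_-$ by $e^{i\pi\alpha}I_-^\alpha U_-$. We obtain, on $(-\infty,\tau)$,
$$I_-^\alpha\varphi=2\sin(\pi\alpha)\,I_-^\alpha\operatorname{Re}U_-+R,\qquad|R|+|R'|\lesssim e^{-\pi\Lambda/2}\Lambda^{-M}\langle t\rangle^{\alpha+1}.$$
Since $\xi\ge0$, (3) gives, for $t<\tau$,
$$(e^t\varphi)\star f_\varepsilon=2\sin(\pi\alpha)\,(e^t\operatorname{Re}U_-)\star f_\varepsilon+e^t\,\mathbb E\big[e^{-\xi}R(t-\xi)\big].$$

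Differentiate and divide by $\Lambda$. The term containing $R$ contributes $O(e^{-\pi\Lambda/2}\Lambda^{-M})$ to $\mathcal N(g)$. The operator $v\mapsto e^{-t/2}\big((e^{t/2}v)\star f_\varepsilon\big)'$ has symbol $z(1-z)^{-\alpha}\mathbb Ee^{-z\xi}$ at $z=1/2+iu$. This symbol and its derivatives are $O(\langle u\rangle^{1-\beta})$. By Lemma 1(c), the other term therefore contributes at most a constant times
$$\Lambda^{-1}\|e^{t/2}U_-\|_{1-\beta}\lesssim\Lambda^{-\beta}e^{-\pi\Lambda/2}.\qquad\square$$

### 4.4. Proof of Theorem 1

Take $h=n^{-1/(2s+2\beta+1)}$, and define $\Lambda\asymp\log n$ by
$$\Lambda^{2s+2\beta}e^{\pi\Lambda}=n.\tag{16}$$
Write $\theta,\rho,\gamma$ for their values at $x$.

*Upper bounds.* The last two terms in Proposition 1 are equal. By Lemma 1(a), their order is
$$\frac{\Lambda^{2\beta}}n\big(n\Lambda^{-2s-2\beta}\big)^{1-\theta}\Lambda^{-(1+2\mu)\rho/\pi}=n^{-\theta}\Lambda^\gamma .$$
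If $\alpha$ is an integer, take instead $w=k_h^{(\alpha)}$. Then $\int w\psi=\int k_he^{-t}f=f(x)+O(h^s)$ and $\|e^{-t/2}w\|_{\beta-\alpha}\lesssim h^{-\beta-1/2}$. So (12) gives the classical rate.

*Lower bounds.* Let $f_0$ be the density proportional to $(1+t)^{-3}e^{-\mu t}$ on $[0,\infty)$. Take $L$ so large that $f_0$ satisfies both inequalities defining $\mathcal F$ strictly. By (3), $f_0\star f_\varepsilon\gtrsim e^t/\langle t\rangle$ on $(-\infty,\tau]$.

If $C\le\tau$, the pair $(W,\Delta)$ is almost surely a function of $(Z\wedge\tau,C)$. The $\chi^2$ divergence between one observation under a density $f_1$ and one under $f_0$ is therefore at most
$$\int_{-\infty}^\tau\frac{((f_1-f_0)\star f_\varepsilon)^2}{f_0\star f_\varepsilon}+\frac{\big(\int_{-\infty}^\tau(f_1-f_0)\star f_\varepsilon\big)^2}{\mathbb P_{f_0}(Z\ge\tau)}\lesssim\mathcal N(f_1-f_0)^2.$$
Suppose $\mathcal N(f_1-f_0)\lesssim n^{-1/2}$. Then $S_Z(\tau)\ge1/L$ under $f_1$ for large $n$, and the divergence between the two samples stays bounded. If also $\|e^{\mu t}f_1\|_{C^s}\le L$, Le Cam's two-point bound [Tsybakov, 2009, Theorem 2.2] shows that the minimax risk is at least a constant times the squared distance between $f_0$ and $f_1$. This applies to the distance at $x$ and to the distance in $\mathbb L^2[0,\tau]$.

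First, as in Fan [1991], take $f_1=f_0+ch^sK_0((t-x)/h)$. Here $c>0$ is small, $K_0\in C_c^\infty$, $K_0(0)\ne0$, and the moments of $K_0$ of orders $0,\dots,\lceil\beta\rceil$ vanish. Then
$$\mathcal N(f_1-f_0)\lesssim\|e^{-t/2}(f_1-f_0)\|_{-\beta}\lesssim h^{s+\beta+1/2}=n^{-1/2}.$$
Hence $\mathcal R_n(x)\gtrsim h^{2s}$ for every $\alpha$.

Next, for non-integer $\alpha$, take $f_1=f_0+c\Lambda^{-s}g$ with $g$ from (8). Proposition 2 gives $|g|\lesssim f_0$ and $\|e^{\mu t}g\|_{C^s}\lesssim\Lambda^s$. So for small $c$, $f_1$ is a density satisfying the Hölder constraint. By (16), $\mathcal N(f_1-f_0)\lesssim n^{-1/2}$. Since $1-\theta(\tau-x)=\theta$,
$$\mathcal R_n(x)\gtrsim\Lambda^{-2s}Q(\tau-x)^2\asymp\Lambda^{-2s}e^{-\pi\Lambda\theta}\Lambda^{-(1+2\mu)\rho/\pi}=n^{-\theta}\Lambda^\gamma .\qquad\square$$

### 4.5. Proof of Theorem 2

For integer $\alpha$, use the estimator of Section 4.4 with one-sided kernels, so that $k_h$ is supported in $(0,\tau)$. Its risk bound is then uniform in $x\in[0,\tau]$. Assume now that $\alpha$ is not an integer, and put $\Lambda=\log n$ and $\delta=\Lambda^{-2}$.

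*Lower bound.* In Section 2.5, replace $Q$ by $Q_1=(\zeta+1/\Lambda)^{-N}Q$, in the notation of Section 4.1. The new factor and its $\zeta$-derivatives are bounded away from $\zeta=0$, so (c) and (d) of Lemma 1 are unchanged.

Near $\zeta=0$, we have $|\sin(2\zeta)/(\zeta+1/\Lambda)|^N\lesssim1\wedge|\Lambda\zeta|^N$, and each $z$-derivative costs a factor $|\zeta|^{-1}(\Lambda+|\zeta|^{-1})$. So (b) holds with $\Lambda^{2j}$ in place of $\Lambda^j$. The function $Q_1$ is still admissible and positive on $(0,\tau)$, and it vanishes to the same order at $0$ and $\tau$.

Define $\varphi$ by (8) and put $g=\Lambda^{-2}(e^t\varphi)'$. The proof of Proposition 2 gives
$$|(e^{\mu t}g)^{(j)}|\lesssim\Lambda^{2j}\langle t\rangle^{-3},\qquad\mathcal N(g)\lesssim e^{-\pi\Lambda/2}\le n^{-1/2}.$$
So the two-point bound applies to $f_1=f_0+c\Lambda^{-2s}g$. Let $t_0=\tau\sin^2(1/\Lambda)\asymp\delta$. By (10), $Q_1(t_0)\asymp1$. Thus $|\varphi(\tau-t_0)|\asymp1$, while $\varphi(\tau)=0$. The Cauchy–Schwarz inequality gives $\int_{\tau-t_0}^\tau g^2\gtrsim\Lambda^{-4}/t_0\asymp\delta$. Hence $\int_0^\tau(f_1-f_0)^2\gtrsim\delta^{2s+1}$, as required.

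*Upper bound.* In a fixed countable $\mathbb L^1$-dense subset of $\mathcal F$, choose $\hat f$ that minimizes, within $1/n$, the sup distance on $(-\infty,\tau)$ between $\hat S_Z$ and the survival function of $\hat f\star f_\varepsilon$. Let $E(t)=\int_{-\infty}^t(\hat f-f)\star f_\varepsilon$. By (9),
$$\sup_{t<\tau}|E(t)|\lesssim n^{-1/4}$$
outside an event of probability $O(n^{-1/2})$. The loss is bounded, so it suffices to deduce from this inequality that $\int_0^\tau(\hat f-f)^2\lesssim\delta^{2s+1}$. Put $\varphi=e^{-t}(\hat f-f)$ and $\psi=I_-^\alpha\varphi$. The constant $c>0$ below may decrease from line to line.

*Step 1: $\psi$ is small before $\tau$.* We also have $|E(t)|\lesssim e^t\langle t\rangle^\alpha$, so $|E(t)|\lesssim n^{-1/16}e^{3t/4}\langle t\rangle^\alpha$ for $t<\tau$. For $w\in C_c^\infty(-3,\tau)$ and a fixed large $l$, the definition of $A_w$ gives $|A_w|+|A_w'|\lesssim e^{-t/2}\|w\|_{C^l}$. By (5),
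$$\Big|\int w\psi\Big|=\Big|\int_{-\infty}^\tau A_w'E\Big|\lesssim n^{-1/16}\|w\|_{C^l}.$$
Since $|\varphi|\lesssim e^{-t}\mathbf 1_{t\ge0}$, the function $\psi$ is uniformly Hölder of order $(\alpha\wedge1)/2$ on $[-3,\tau]$. Taking for $w$ a one-sided approximate identity of width $n^{-c}$ gives
$$\sup_{[-2,\tau]}|\psi|\lesssim n^{-c}.\tag{17}$$

*Step 2: the unobserved part.* Define
$$F(z)=\frac1{\Gamma(-\alpha)}\int_\tau^\infty(y-z)^{-\alpha-1}\psi(y)\,dy .$$
This function is holomorphic on $\mathbb C\setminus[\tau,\infty)$ and uniformly bounded on each compact subset. For $w\in C_c^\infty(-2,\tau)$, (17) gives
$$\int w\varphi=\int\psi\,I_+^{-\alpha}w=\int wF+O(n^{-c}\|w\|_{C^l}).$$
Use approximate identities again, noting that $|F'|\lesssim\delta^{-\alpha-2}$ on $[-2,\tau-\delta/2]$. We get
$$|\varphi-F|\lesssim n^{-c}\quad\text{on }[-1,-\tfrac12]\cup[0,\tau-\delta].\tag{18}$$
On the first interval $\varphi=0$. By the two-constants theorem and Cauchy's estimates, $F$ and its derivatives are thus $O(n^{-c})$ on each fixed compact subset of $\mathbb C\setminus[\tau,\infty)$.

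*Step 3: a bound near $\tau$.* Fix an integer $k>s$. For nonreal $z$, Fubini's theorem and homogeneity give
$$\int_{\mathbb R}(y-z)^{-\alpha-1}\psi(y)\,dy=c_\pm\int\frac{\varphi(t)}{t-z}\,dt,$$
where $c_\pm$ depends only on $\alpha$ and the sign of $\operatorname{Im}z$. Let $|z-\tau|\le\tau/2$. The $k$-th derivative of the right side is $O(|\operatorname{Im}z|^{s-k})$, as one sees by subtracting from $\varphi$ its Taylor polynomial at $\operatorname{Re}z$. On the left side, $(-\infty,-2]$ contributes $O(1)$, and $[-2,\tau]$ is controlled by (17). Therefore
$$|F^{(k)}(z)|\lesssim|\operatorname{Im}z|^{s-k}+n^{-c}|\operatorname{Im}z|^{-\alpha-k-1}\lesssim\delta^{s-k}\max\Big(1,\frac\delta{|\operatorname{Im}z|}\Big)^{\alpha+k+1}.$$
Average the subharmonic function $\log|F^{(k)}|$ over circles of radius $\delta/2$. This gives $|F^{(k)}(z)|\lesssim\delta^{s-k}$ whenever $|z-\tau|\le\tau/3$ and $\operatorname{dist}(z,[\tau,\infty))\ge\delta$.

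*Step 4: conclusion.* Let $v_0=\sqrt{\tau/8}$, and consider $F^{(k)}(\tau-v^2)$ on the rectangle $\{\sqrt\delta\le\operatorname{Re}v\le v_0,\ |\operatorname{Im}v|\le v_0\}$. Since $\operatorname{dist}(\tau-v^2,[\tau,\infty))\ge(\operatorname{Re}v)^2$, Step 3 bounds it by a multiple of $\delta^{s-k}$. By Step 2, it is $O(n^{-c})$ on the right side of the rectangle. The harmonic measure of that side at a real point $v$ is $\gtrsim v-\sqrt\delta$. As $\log n=\delta^{-1/2}$, the two-constants theorem gives
$$|F^{(k)}(\tau-t)|\lesssim\delta^{s-k}e^{-c\sqrt{t/\delta}},\qquad\delta\le t\le\tau/8 .$$
Integrate $k$ times from the point $7\tau/8$, and use Step 2 and (18). We find
$$|\varphi(\tau-t)|\lesssim n^{-c}+\delta^se^{-c\sqrt{t/\delta}},\qquad\delta\le t\le\tau .$$
On $[\tau-2\delta,\tau]$, the function $\varphi$ is within $O(\delta^s)$ of a polynomial of degree less than $s$. That polynomial is $O(\delta^s)$ on the left half of the interval, hence on all of it. It follows that $\int_0^\tau\varphi^2\lesssim\delta^{2s+1}=(\log n)^{-4s-2}$. □

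## References

L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49:615–649, 2021.

D. Bitouzé, B. Laurent, and P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. Henri Poincaré*, 35:735–763, 1999.

E. Brunel and F. Comte. Penalized contrast estimation of density and hazard rate with censored data. *Sankhya*, 67:441–475, 2005.

C. Chesneau, I. Dewan, and H. Doosti. On a deconvolution problem under competing risks. *Statistics*, 51:331–346, 2017.

F. Comte, G. Mabon, and A. Samson. Spline regression for hazard rate estimation when data are censored and measured with error. *Statist. Neerlandica*, 71:115–140, 2017.

[CSS] F. Comte, A. Samson, and J. J. Stirnemann. Censored data and measurement error. Preprint.

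F. Comte, A. Samson, and J. J. Stirnemann. Hazard estimation with censoring and measurement error: application to length of pregnancy. *TEST*, 27:338–359, 2018.

M. Defrise, F. Noo, R. Clackdoyle, and H. Kudo. Truncated Hilbert transform and image reconstruction from limited tomographic data. *Inverse Problems*, 22:1037–1053, 2006.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

M. Á. García-Ferrero and A. Rüland. On two methods for quantitative unique continuation results for some nonlocal operators. *Comm. Partial Differential Equations*, 45:1512–1560, 2020.

S. H. Lo, Y. P. Mack, and J. L. Wang. Density and hazard rate estimation for censored data via strong representation of the Kaplan–Meier estimator. *Probab. Theory Related Fields*, 80:461–473, 1989.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Proceedings of the Conference on Learning Theory*, 2017.

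T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 60:901–915, 2020.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Xiong, L.-P. Chen, and L. Fan. De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320, 2026.
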